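# How Much Entropy Is Lost by Coupling the Marginals Two at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cicalese, Gargano and Vaccaro build a joint distribution with $k$ given marginals by merging the marginals two at a time along a balanced binary tree. Its entropy is at most $\lceil\log k\rceil$ bits above the minimum. We ask how far this scheme can be improved by using better merges.

We prove that if every merge is an *exact* minimum-entropy coupling, the worst-case loss on any fixed tree of depth $D$ lies between $D/10-3$ and $D\log 10$ bits. The loss is therefore still $\Theta(\log k)$ on the balanced tree, and it is $\Theta(k)$ when the marginals are added one at a time in a prescribed order. If the best order may be chosen, adding them one at a time by exact merges can still lose $\Omega(\log k/\log\log k)$ bits. More generally, every deterministic merging rule that is always within $\delta$ bits of optimal has worst-case loss at least $\frac1{10}\min\{D,10^{-7}/\delta\}-3$. In contrast, a rule allowed an error of 2 bits per merge can keep the total loss below 2 bits on every tree.

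We also show that the bound $\log k$ for the original algorithm is exactly tight when $k$ is a power of two.

## I. Introduction and Motivations

A coupling of discrete distributions $\mathbf p^{(1)},\dots,\mathbf p^{(k)}$ is a joint distribution having them as marginals. Couplings of least entropy arise in causal inference [1] and in the order reduction of stochastic processes [2]. Finding one is NP-hard already for $k=2$ [2], [3].

The authors of [4] gave an algorithm that is within 1 bit of the optimum for two marginals. For $k$ marginals, they place the inputs at the leaves of a balanced binary tree and couple, at each internal node, the distributions of its two children. Their analysis charges one bit per level. This suggests that the final error $\log k$ is accumulated approximation error, which a more accurate subroutine would reduce. The question is now a concrete one, since two marginals can be coupled within $0.54$ bits of the optimum by a greedy algorithm [5], and within any fixed $\delta>0$ in polynomial time [6].

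In this paper we show that the loss per level persists even when the subroutine makes no error.

- With exact merges, the worst-case loss on a fixed tree of depth $D$ is $\Theta(D)$ as $D\to\infty$ (Theorems 1 and 3). Since $D\ge\log k$, no fixed tree improves on the order $\log k$.
- The lower bound survives errors of $\delta$ bits per merge, up to depth of order $1/\delta$, for every deterministic rule (Theorem 1). A cruder rule loses less than 2 bits on all trees (Proposition 1). Thus any deterministic rule with a bounded loss on all trees must sometimes merge suboptimally.
- For exact sequential merging, there are inputs on which all $k!$ orders lose $\Omega(\log k/\log\log k)$ bits (Theorem 2).
- For $k$ a power of two, the worst-case loss of the algorithm of [4] is exactly $\log k$ (Theorem 4).

These are lower bounds for the merging scheme. Algorithms that treat all marginals together achieve errors of 2 bits [7], $\log e$ bits [8], about $1.22$ bits [5], and any fixed $\varepsilon>0$ [9]. The closest negative results we know concern bounded gaps. The paper [8] shows that the optimum can be arbitrarily close to $\log e$ bits above the majorization bound of [4]. The paper [5, Appendix H] gives bad instances for particular algorithms, including the two-marginal algorithm of Cicalese, Gargano and Vaccaro. We know of no earlier unbounded lower bound for pairwise merging.

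The main difficulty is to control all optimal and nearly optimal solutions of a long sequence of instances of an NP-hard problem. We do this with a dual certificate built from Gomory's mixed-integer function, borrowing the use of subadditive functions from integer programming [10].

## II. Mathematical Preliminaries

Logarithms are in base 2, and $h$ is the binary entropy. We identify a distribution, or a coupling, with the finite multiset of its positive entries, called *atoms*. We write $H(\mathbf p)=\sum_i p_i\log(1/p_i)$, and $OPT(\mathbf p^{(1)},\dots,\mathbf p^{(k)})$ for the least entropy of a coupling. The same notation applies to multisets with a common total mass smaller than 1.

We say that $\mathbf p$ is an *aggregation* of $\mathbf r$ if it is obtained by adding up groups of atoms of $\mathbf r$. Aggregation does not increase entropy. Hence $OPT\le H(\mathbf r)$ whenever all marginals are aggregations of $\mathbf r$. We denote by $\mathbf p\otimes\mathbf u_N$ the result of splitting each atom of $\mathbf p$ into $N$ equal parts.

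By strict concavity, an optimal coupling of two marginals is a vertex of the transportation polytope. Its support is therefore a forest on the rows and columns (see [3], [5]).

**Definition 1.** A *merging rule* $\mathcal A$ is a deterministic map that assigns a coupling $\mathcal A(\mathbf p,\mathbf q)$ to each pair of distributions. It is *$\delta$-accurate* if $H(\mathcal A(\mathbf p,\mathbf q))\le OPT(\mathbf p,\mathbf q)+\delta$ for all pairs. It is *exact* if it is $0$-accurate.

Let $T$ be a rooted tree whose internal nodes have two children, with a marginal at each leaf. Applying $\mathcal A$ at every internal node gives a coupling $\mathbf M$ of all the marginals. Its *loss* is $H(\mathbf M)-OPT$. We denote by $\Lambda(\mathcal A,T)$ the supremum of the loss over all assignments of marginals to the leaves.

For $t>0$, put $\Gamma_{\mathbf p}(t)=\sum_i\min\{p_i,t\}$. Aggregation does not increase this quantity. If $\mathbf p$ has mass $\mu\le1$, integrating atom by atom gives

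$$H(\mathbf p)=\log e\left(\int_0^1\Gamma_{\mathbf p}(t)\frac{dt}t-\mu\right).\tag{1}$$

We also need the following bound from [5, Section 4.2], whose short proof we include.

**Lemma 1** ([5]). *For multisets with a common mass at most 1,*

$$OPT(\mathbf p^{(1)},\dots,\mathbf p^{(k)})\le\log e\int_0^1\max_j\Gamma_{\mathbf p^{(j)}}(t)\,\frac{dt}t .$$

*Proof.* Run the greedy algorithm of [1]: select a largest residual atom in each marginal, output their minimum, and subtract it from each. The outputs are non-increasing. When the first output of size at most $t$ is produced, some marginal has all its residual atoms at most $t$. So the total mass $W(t)$ of such outputs is at most $\max_j\Gamma_{\mathbf p^{(j)}}(t)$. The entropy of the outputs is $\log e\int_0^1W(t)\,dt/t$. ∎

## III. Lower Bounding $\Lambda(\mathcal A,T)$ for Accurate Rules

Fix the constants

$$x=2^{2/3},\qquad d=2-x=0.41259\ldots,\qquad a=0.95,\qquad b=\frac{a(1-d)}d=1.35247\ldots$$

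Writing $\{w\}$ for the fractional part of $w>0$, let

$$f(w)=\min\bigl\{a\{w\},\ b(1-\{w\})\bigr\},\qquad \ell(w)=w\,(1.017-\log w).$$

The function $f$ is continuous and piecewise linear, with slopes $a$ and $-b$. It vanishes at the integers and peaks where $\{w\}=1-d$, in particular at $x$. Define

$$g(\xi)=\frac{f(x2^\xi)-\ell(x2^\xi)}{x2^\xi},\qquad \tau=g(0)=0.001204\ldots$$

Let $\chi(\xi)=\max\{g(\xi),0\}/\tau$ for $|\xi|\le0.01$, and $\chi(\xi)=0$ otherwise.

**Fact 1.**

1. *We have $f<\ell$ on $(0,2^{1.01}]$ outside the interval $(x2^{-0.01},x2^{0.01})$.*
2. *The function $\chi$ is $1250$-Lipschitz, $\chi(0)=1$, and $0\le\chi(\xi)<1$ for $\xi\ne0$.*
3. *If $|\log w-1|\le0.01$, then $f(w)=2f(w/2)$.*

*Proof.* Direct evaluation gives the following values.

| $w$ | $1-d$ | $1$ | $x2^{-0.01}$ | $x2^{0.01}$ | $2$ | $2^{1.01}$ |
|---|---|---|---|---|---|---|
| $(\ell(w)-f(w))/w$ | $0.834\ldots$ | $1.017$ | $0.0129\ldots$ | $0.00056\ldots$ | $0.017$ | $0.00043\ldots$ |

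The function $\ell-f$ tends to $0$ at $0$ and is concave wherever $f$ is linear. This proves 1).

On $[-0.01,0]$ we have $g(\xi)=\tau+\xi-\frac ax(2^{-\xi}-1)$, with derivative in $(1,1.5)$. On $[0,0.01]$ we have $g(\xi)=\tau+\xi-\frac{2b}x(1-2^{-\xi})$, with derivative in $(-0.2,-0.1)$. Since $g(\pm0.01)<0$ and $1.5/\tau<1250$, we obtain 2).

In 3), both sides equal $b(2-w)$ if $w\le2$, and $a(w-2)$ if $w\ge2$. ∎

**Definition 2.** The *score* of $\mathbf p$ at size $s$ is

$$S_s(\mathbf p)=\sum_ip_i\,\chi\bigl(\log(p_i/s)\bigr).$$

The score lies between the mass of the atoms equal to $s$ and the mass of those within a factor $2^{0.01}$ of $s$.

**Definition 3.** Given $\mathbf p$ and $\sigma>0$, call an atom $p_i$, with $w=p_i/\sigma$,

- *halved* if $|\log w-1|\le0.01$;
- *pooled* if $f(w)\ge\ell(w)$;
- *copied* otherwise.

These classes are disjoint by Fact 1. Let $\mathbf r(\mathbf p,\sigma)$ be obtained by splitting each halved atom into two equal parts. Let $\mathbf q(\mathbf p,\sigma)$ be obtained from $\mathbf r(\mathbf p,\sigma)$ by adding all pooled atoms into a single atom.

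The next lemma describes one merge. Its proof is deferred to Section III-A.

**Lemma 2.** *Let $\mathbf q$ be any aggregation of $\mathbf r(\mathbf p,\sigma)$ in which only pooled atoms are added together. Let $\mathbf M$ be a coupling of $\mathbf p$ and $\mathbf q$ with $H(\mathbf M)\le OPT(\mathbf p,\mathbf q)+\delta$. Then, with $K=5\cdot10^4$,*

$$\begin{aligned}
S_{2^{2/3}\sigma}(\mathbf M)&\ge S_{2^{2/3}\sigma}(\mathbf p)-K\delta,\\
S_{2^{1/3}\sigma}(\mathbf M)&\ge S_{2^{1/3}\sigma}(\mathbf p)-K\delta,\\
S_{\sigma}(\mathbf M)&\ge S_{2\sigma}(\mathbf p)-K\delta.
\end{aligned}$$

Our main result follows by iterating this lemma.

**Theorem 1.** *For every $\delta\ge0$, every $\delta$-accurate rule $\mathcal A$, and every tree $T$ of depth $D$,*

$$\Lambda(\mathcal A,T)\ \ge\ \frac1{10}\min\Bigl\{D,\frac{10^{-7}}{\delta}\Bigr\}-3,$$

*where the minimum is $D$ if $\delta=0$.*

*Proof.* Let $m$ be the integer part of the minimum, so that $mK\delta\le0.005$. Put

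$$s_0=\bigl(3+4\cdot2^{-1/3}+5\cdot2^{-2/3}\bigr)^{-1}=0.10724\ldots,\qquad s_j=2^{-j/3}s_0 .$$

Let $\mathbf p^{(0)}$ have three atoms $s_0$, four atoms $s_1$ and five atoms $s_2$. These groups have masses

$$\mu_0=0.3217\ldots,\qquad\mu_1=0.3404\ldots,\qquad\mu_2=0.3377\ldots$$

We extend $\mu_i$ with period 3.

Place $\mathbf p^{(0)}$ at a deepest leaf of $T$, and let $\mathbf p^{(j)}$ be the distribution computed at its $j$-th ancestor. For $j=1,\dots,m$ in turn, place

$$\mathbf q^{(j)}=\mathbf q(\mathbf p^{(j-1)},s_{j+2})$$

at one leaf of the other subtree of that ancestor. All remaining leaves receive the point mass $(1)$. Merging with a point mass leaves the atoms unchanged. So $\mathbf p^{(j)}$ is a coupling of $\mathbf p^{(j-1)}$ and $\mathbf q^{(j)}$ within $\delta$ of optimal, and the output is $\mathbf M=\mathbf p^{(m)}$.

By Lemma 2 and induction,

$$S_{s_i}(\mathbf p^{(j)})\ge\mu_i-jK\delta\qquad\text{for } i=j,\ j+1,\ j+2.\tag{2}$$

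This has two consequences.

- Every atom contributing to $S_{s_j}(\mathbf p^{(j-1)})$ is pooled at step $j$. Hence each $\mathbf q^{(j)}$ has an atom of size at least $0.316$.
- The three scores in (2) involve disjoint sets of atoms. Hence $\mathbf M$ has mass at least $0.984$ on atoms of size at most $2^{0.01}s_m<0.11\cdot2^{-m/3}$.

Let $\Gamma^*(t)$ be the maximum of $\Gamma_{\mathbf v}(t)$ over the marginals $\mathbf v$ at the leaves. Each marginal is an aggregation of $\mathbf M\otimes\mathbf u_2$, so $\Gamma^*(t)\le\Gamma_{\mathbf M}(2t)$ for all $t$.

Put $t_1=0.055$ and $t_0=2^{-m/3}t_1$. For $t_0\le t\le t_1$, the two consequences above and the bound $\Gamma_{\mathbf p^{(0)}}(t)\le12t\le0.66$ give

$$\Gamma^*(t)\le0.684+t,\qquad\Gamma_{\mathbf M}(2t)\ge0.984.$$

By (1), $\log e\int_0^1\Gamma_{\mathbf M}(2t)\,dt/t=H(\mathbf M)+\log e+1$. Lemma 1 therefore yields

$$OPT\le H(\mathbf M)+\log e+1-\log e\int_{t_0}^{t_1}(0.3-t)\frac{dt}t\le H(\mathbf M)-\frac m{10}+2.53.\tag{3}$$

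Rounding down to $m$ costs less than $0.1$ bits, and the theorem follows. ∎

The bounds $0.316$ and $0.984$ have some slack, so $\mathbf p^{(0)}$ may be replaced by a close rational approximation. Halving and pooling preserve rationality. The theorem thus also covers rules that only handle rational numbers.

For exact rules, the instance is explicit and does not depend on how ties are broken.

**Corollary 1.** *For $\delta=0$, the distribution $\mathbf p^{(j)}$ is obtained from $\mathbf p^{(j-1)}$ by halving its largest atoms. Moreover, for every $N$, every optimal coupling of $\mathbf p^{(j-1)}\otimes\mathbf u_N$ and $\mathbf q^{(j)}\otimes\mathbf u_N$ has atoms $\mathbf p^{(j)}\otimes\mathbf u_N$.*

*Proof.* Argue by induction on $j$, applying Lemma 2 with $\sigma=s_{j+2}/N$. An optimal coupling has score at least $\mu_i$ at $s_i/N$ for $i=j,j+1,j+2$. These three numbers sum to 1. By Fact 1(2), every atom has exactly one of these three sizes, and the respective masses are the $\mu_i$. ∎

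### A. The analysis of one merge: technical lemmas

Put

$$F=\min\{f,\ell\},\qquad G=\ell-F=\max\{\ell-f,0\},\qquad\beta(w)=\tau w\,\chi(\log(w/x)).$$

We shall charge $F$ to the rows of a coupling and $G$ to its columns. By Fact 1, $F+\beta$ equals $f$ on $(0,2]$ and equals $F$ on $[2,\infty)$. In the next two lemmas, $s=w_1+\dots+w_n$ with $w_1\ge\dots\ge w_n>0$.

**Lemma 3.** *For $\Phi=F$ and for $\Phi=F+\beta$, we have $\sum_i\Phi(w_i)\ge\Phi(s)$.*

*Proof.* We can write $f(w)=\min_{z\in\mathbb Z}\max\{a(w-z),b(z-w)\}$. Since $v\mapsto\max\{av,-bv\}$ is subadditive, so is $f$.

In both cases $\Phi\le f$, with equality on $(0,3/2]$. Let $c=2^{1.017}<2.03$. Then $\Phi\ge0$ on $(0,c]$, and $\Phi=\ell\le0$ on $[c,\infty)$. We distinguish three cases.

If $s\ge c$, then $\Phi(w)/w\ge\Phi(s)/s$ for all $w\le s$, because $\ell(w)/w$ is decreasing. The claim follows.

If $w_1\le3/2$, then $\sum_i\Phi(w_i)=\sum_if(w_i)\ge f(s)\ge\Phi(s)$.

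Otherwise $s-w_1<0.53<1-d$, so $\sum_{i\ge2}\Phi(w_i)=a(s-w_1)$. On $[3/2,c]$, the continuous function $\Phi$ is made of pieces of $f$ and of the decreasing function $\ell$. Its slope is thus at most $a$, and $\Phi(s)-\Phi(w_1)\le a(s-w_1)$. ∎

**Lemma 4.** *If $f(s)<\ell(s)$, then*

$$\sum_iG(w_i)\ge G(s)+\frac1{40}\sum_iw_i\log\frac s{w_i}.$$

*Proof.* Write $w_1=(1-u)s$ and $E_s=\sum_iw_i\log(s/w_i)$.

We bound $\sum_if(w_i)-f(s)$ in two ways. Since $0\le f(w)\le aw$, it is at most $as$. Since also $f(w_1)-f(s)\le bus$, it is at most $(a+b)us=aus/d$. Hence

$$\sum_if(w_i)-f(s)\le as\min\{1,u/d\}.$$

The ratio $E_s/s$ is the entropy of a distribution with largest atom $1-u$. It is at least $h(u)$ if $u\le1/2$, and at least 1 otherwise. By concavity of $h$,

$$E_s\ge h(d)\,s\min\{1,u/d\}.$$

Now $h(d)=0.9778\ldots$, so $a/h(d)<39/40$. As $\sum_i\ell(w_i)=\ell(s)+E_s$, we conclude that

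$$\sum_iG(w_i)\ge\sum_i\bigl(\ell(w_i)-f(w_i)\bigr)\ge\ell(s)-f(s)+\frac{E_s}{40}=G(s)+\frac{E_s}{40}.\qquad∎$$

*Proof of Lemma 2.* Let $\mathbf r=\mathbf r(\mathbf p,\sigma)$. For a function $\Phi$ and a distribution $\mathbf v$, write $\Phi[\mathbf v]=\sigma\sum_i\Phi(v_i/\sigma)$. Then

$$F[\mathbf v]+G[\mathbf v]=H(\mathbf v)+1.017+\log\sigma,\qquad\beta[\mathbf v]=\tau S_{x\sigma}(\mathbf v).$$

Applying Lemma 3 to each row of $\mathbf M=[m_{ij}]$ gives

$$F[\mathbf M]\ge F[\mathbf p],\qquad F[\mathbf M]+\beta[\mathbf M]\ge F[\mathbf p]+\beta[\mathbf p].\tag{4}$$

Parts 1) and 3) of Fact 1 give $F[\mathbf r]=F[\mathbf p]$.

Call a column *ordinary* if it is a copied atom or one half of a halved atom, and let

$$E=\sum_{j\text{ ordinary}}\ \sum_im_{ij}\log\frac{q_j}{m_{ij}}.$$

Lemma 4 applies to every ordinary column. The pooled atoms contribute zero to $G[\mathbf r]$, and $G\ge0$. Therefore

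$$G[\mathbf M]\ge G[\mathbf r]+E/40.\tag{5}$$

Both $\mathbf p$ and $\mathbf q$ are aggregations of $\mathbf r$, so

$$\delta\ge H(\mathbf M)-H(\mathbf r)=\bigl(F[\mathbf M]-F[\mathbf p]\bigr)+\bigl(G[\mathbf M]-G[\mathbf r]\bigr).$$

Both terms on the right are non-negative by (4) and (5). Hence $F[\mathbf M]-F[\mathbf p]\le\delta$ and $E\le40\delta$.

The second inequality in (4) now gives $\beta[\mathbf M]\ge\beta[\mathbf p]-\delta$. This proves the first claim, since $1/\tau<K$.

For any $s$, the Lipschitz property of $\chi$ gives

$$S_s(\mathbf M)\ge\sum_{j\text{ ordinary}}q_j\,\chi(\log(q_j/s))-1250E,$$

and $1250E\le K\delta$. The atoms contributing to $S_{2^{1/3}\sigma}(\mathbf p)$ are copied, which proves the second claim. Those contributing to $S_{2\sigma}(\mathbf p)$ are halved, and their halves contribute the same amount at $s=\sigma$. This proves the third. ∎

### B. Why the construction works: an informal description

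The current distribution has atoms of three sizes, with about a third of the mass on each. The next marginal asks for atoms of half the largest size, and it offers one large atom that can absorb a third of the mass without splitting it.

In the long run it is best to put the largest current atoms there. The new small atoms would then have to be cut from atoms $2^{2/3}$ times their size, which leaves costly remainders. Halving the largest atoms is slightly cheaper for the present merge, so an accurate rule does that.

The three groups take turns, and every three merges add one bit to all of the mass. Yet all the marginals $\mathbf q^{(j)}$ have an atom of mass about $1/3$, so a global coupling can leave that much mass almost unsplit.

## IV. Extending the Result to Every Order of the Marginals

In *sequential merging*, the first two marginals are merged, the result is merged with the third, and so on. This tree has depth $k-1$, so exact rules can lose $(k-1)/10-3$ bits on it. We now show that the loss remains unbounded when the order is chosen with full knowledge of the input.

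**Theorem 2.** *Let $m\ge1$ and $k\ge2(2m)^m$. There are $k$ distributions on which sequential merging loses at least $m/20-3/2$ bits, for every exact rule and every order. For the largest admissible $m$, this is $(\frac1{20}-o(1))\log k/\log\log k$.*

The proof uses a standard symmetrization: we run many permuted instances side by side. The next lemma keeps them from interacting.

**Lemma 5.** *Let $\mathbf p,\mathbf q$ be multisets of equal mass $\mu$. There is $t>0$ with the following property. If $\mathbf p',\mathbf q'$ have equal mass at most $1-\mu$ and all their atoms are at most $t$, then every optimal coupling of $\mathbf p\cup\mathbf p'$ and $\mathbf q\cup\mathbf q'$ consists of an optimal coupling of $\mathbf p,\mathbf q$ and an optimal coupling of $\mathbf p',\mathbf q'$.*

*Proof.* Consider the polytope of non-negative matrices $B$ with row sums at most $\mathbf p$ and column sums at most $\mathbf q$. Let $\varepsilon(B)$ be $\mu$ minus the mass of $B$. For some $C\ge0$, the inequality

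$$H(B)+C\varepsilon(B)\ge OPT(\mathbf p,\mathbf q)$$

holds at all the finitely many vertices, since it is automatic when $\varepsilon(B)=0$. By concavity it holds on the whole polytope. Take $t=2^{-C-3}$.

In an optimal coupling of the unions, let $B$, $U$ and $V$ be the blocks $\mathbf p\times\mathbf q$, $\mathbf p'\times\mathbf q$ and $\mathbf p\times\mathbf q'$. Both $U$ and $V$ have mass $\varepsilon=\varepsilon(B)$, and $\Gamma_U=\Gamma_V=\varepsilon$ on $[t,1]$. Writing the maximum in Lemma 1 as a sum minus a minimum, and using (1), we get

$$OPT(U,V)\le H(U)+H(V)+2\varepsilon\log e-\varepsilon\log(1/t).$$

Replace $B$ by an optimal coupling of $\mathbf p,\mathbf q$. Replace $U$ and $V$ by an optimal coupling of these two multisets, adding each of its atoms to the cell in the row of its $U$-entry and the column of its $V$-entry. The marginals are preserved.

The entropy changes by at most $\varepsilon(C+2\log e-\log(1/t))$, which is negative if $\varepsilon>0$. Hence $\varepsilon=0$, and each diagonal block must be optimal. ∎

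*Proof of Theorem 2.* Take $\mathbf p^{(j)}$ and $\mathbf q^{(j)}$, for $j\le m$, from Corollary 1, and put $\mathbf q^{(0)}=\mathbf p^{(0)}$. Let $k_j=(2m)^{m-j}$ for $1\le j\le m$, and let $k_0=k-\sum_{j\ge1}k_j\ge(2m)^m$. Let $\pi_1,\dots,\pi_R$ be all the words of length $k$ containing each letter $j$ exactly $k_j$ times.

Call a word *good* if its letters first appear in the order $0,1,\dots,m$. In a uniformly random word, the first letter that is at least $j$ equals $j$ with probability

$$\frac{k_j}{k_j+\dots+k_m}\ge1-\frac1{2m}.$$

By a union bound over $j<m$, at least half of the words are good.

The $i$-th marginal is the union of $R$ blocks, the $\rho$-th being $\frac1R\,\mathbf q^{(\pi_\rho(i))}\otimes\mathbf u_{N_\rho}$. We choose $N_1=1$ and the other $N_\rho$ successively. Given $N_\rho$, only finitely many multisets can be obtained from the $\rho$-th blocks by at most $k$ optimal merges, since optimal couplings are vertices. Let $t_\rho$ be the least threshold of Lemma 5 over pairs of these multisets, and take $N_{\rho+1}\ge\max\{N_\rho,1/t_\rho\}$.

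Atoms in blocks after the $\rho$-th never exceed $t_\rho$. We apply Lemma 5 to the first block against the rest, then to the second block against the later ones, and so on. It follows that every exact merge acts separately, and optimally, on each block. A global coupling can also be formed block by block. So the total loss is at least the average of the losses of the $R$ normalized blocks, each of which is non-negative.

Fix any order of the marginals. Reordering positions permutes the set of words, so at least half of the blocks read a good word. Consider such a block, and suppose that its current normalized state is $\mathbf p^{(j)}\otimes\mathbf u_{N_\rho}$. There are two possibilities for the next letter.

- A letter $i\le j$ leaves the state unchanged, because $\mathbf q^{(i)}$ is an aggregation of $\mathbf p^{(j)}$ and any splitting would increase the entropy.
- The letter $j+1$ changes the state to $\mathbf p^{(j+1)}\otimes\mathbf u_{N_\rho}$, by Corollary 1.

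The block therefore ends with entropy $H(\mathbf p^{(m)})+\log N_\rho$. Its optimum is at most $OPT(\mathbf q^{(0)},\dots,\mathbf q^{(m)})+\log N_\rho$, so by (3) it loses at least $m/10-3$ bits. Averaging over the blocks completes the proof. ∎

## V. How Tight the Bounds Are

### A. Exact rules

Let $L_{\mathbf p}(n)$ be the sum of the $n$ largest atoms of $\mathbf p$. The greatest lower bound $\mathbf z$ of the marginals in the majorization order is given by $L_{\mathbf z}=\min_jL_{\mathbf p^{(j)}}$. It is proved in [4] that $H(\mathbf z)\le OPT$.

**Theorem 3.** *On a tree $T$ of depth $D$, every exact rule $\mathcal A$ outputs a coupling of entropy at most $H(\mathbf z)+D\log10$. Consequently,*

$$D/10-3\le\Lambda(\mathcal A,T)\le D\log10.$$

We follow the plan of [4] and propagate a majorization inequality up the tree. To obtain such an inequality from optimality alone, we use an exchange argument.

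**Lemma 6.** *Suppose that row $i$ of an optimal coupling has three entries $y_1\ge y_2\ge y_3>0$ outside column $j$. Then the entries of column $j$ that lie outside row $i$ and are at most $y_3$ have sum less than $y=y_1+y_2+y_3$.*

*Proof.* Suppose not. Lay those entries end to end, and cut at the points $y_1$, $y_1+y_2$ and $y$. For $l=1,2,3$, move the pieces of the $l$-th stretch, within their rows, to the column of $y_l$. Move $y_1,y_2,y_3$ to the cell $(i,j)$. The marginals are preserved.

Each of the three cuts adds at most $y_3$ to the entropy. Joining $y_1,y_2,y_3$ saves $\sum_ly_l\log(y/y_l)$. This expression is increasing in each $y_l$, so it is at least $3y_3\log3>3y_3$. Adding together pieces that land in the same cell can only save more. This contradicts optimality. ∎

**Lemma 7.** *Every optimal coupling $\mathbf M$ of $\mathbf p$ and $\mathbf q$ satisfies $L_{\mathbf M}(10n)\ge\min\{L_{\mathbf p}(n),L_{\mathbf q}(n)\}$ for all $n\ge1$.*

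*Proof.* Let $I$ and $J$ index the $n$ largest rows and columns, padding with zeros if necessary. The support is a forest, so $I\times J$ contains fewer than $2n$ positive entries. Let $\alpha_1\ge\alpha_2\ge\cdots$ be the entries in $I\times J^c$, and $\gamma_1\ge\gamma_2\ge\cdots$ those in $I^c\times J$, again padded with zeros. By symmetry, assume $\alpha_{5n+1}\ge\gamma_{5n+1}$.

If $\alpha_{5n+1}=0$, then at most $7n$ entries carry the whole mass $L_{\mathbf p}(n)$ of the rows in $I$, and we are done.

Otherwise, three of the $2n+1$ positive entries $\alpha_{3n+1},\dots,\alpha_{5n+1}$ share a row. Each is at least $\gamma_{5n+1}$, and their sum is at most $3\alpha_{3n}$. Applying Lemma 6 to each column in $J$ gives

$$\sum_{l>5n}\gamma_l\le3n\,\alpha_{3n}\le\sum_{l\le3n}\alpha_l.$$

Thus the positive entries in $I\times J$, together with $\gamma_1,\dots,\gamma_{5n}$ and $\alpha_1,\dots,\alpha_{3n}$, have mass at least $L_{\mathbf q}(n)$. There are at most $10n$ of them. ∎

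*Proof of Theorem 3.* By Lemma 7 and induction on the depth, the output $\mathbf M$ satisfies $L_{\mathbf M}(10^Dn)\ge L_{\mathbf z}(n)$ for all $n$. The sequence $L_{\mathbf M}$ is concave, so $\mathbf M$ majorizes $\mathbf z\otimes\mathbf u_{10^D}$. Schur-concavity of the entropy gives the upper bound. The lower bound is Theorem 1. ∎

### B. The rule of Cicalese, Gargano and Vaccaro

**Theorem 4.** *Let $k=2^\kappa\ge2$ and $n\ge2$. There are $k$ distributions with $n$ atoms each on which Algorithm 3 of [4] loses at least $(1-2/n)\log k$ bits. Hence its worst-case loss is exactly $\log k$.*

*Proof.* We only need the merging rule of [4] for sorted vectors of equal length such that $\mathbf q$ majorizes $\mathbf p$ and has the smaller last atom. In this case the rule fills the columns from last to first. Column $j$ takes the remainders left by later rows, as long as their sum stays below $q_j$. It is then completed from row $j$, whose unused part becomes a new remainder.

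For $0\le j\le\kappa$ and integers $0\le\theta<2^j$, let

$$P_{j,\theta}=\frac1{kn}\bigl(k+\theta,\ 2^j,\dots,2^j,\ 2^j-\theta\bigr),$$

with $k(n-1)/2^j-1$ middle entries. For $j<\kappa$, apply the rule to $\mathbf p=P_{j+1,\theta}$ and $\mathbf q=P_{j+1,\theta+2^j}$. In units of $1/(kn)$, it acts as follows.

- The last column takes $2^j-\theta$ from its row, leaving a remainder $2^j$.
- Each middle column takes the pending remainder and $2^j$ from its own row, again leaving $2^j$.
- The first column takes the pending remainder and the whole first row.

The output is therefore $P_{j,\theta}$.

Expanding downwards from $P_{0,0}$ at the root assigns distributions $P_{\kappa,\theta}$ to the leaves. On this input, the output has entropy $\log n+(1-1/n)\log k$. Every leaf is an aggregation of the distribution with $n-1$ atoms $1/n$ and $k$ atoms $1/(kn)$, whose entropy is $\log n+(\log k)/n$. This proves the lower bound. The upper bound $\log k$ is that of [4]. ∎

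### C. A less accurate rule with bounded loss

The accuracy hypothesis in Theorem 1 cannot be dropped. This is a simple consequence of a theorem of Knuth and Yao [11]; binary expansions also underlie Li's two-bit coupling [7]. Put

$$Z_{\mathbf p}(i)=2^{-i}\sum_l\lfloor2^ip_l\rfloor,\qquad\widehat H(\mathbf p)=\sum_{i\ge0}\bigl(1-Z_{\mathbf p}(i)\bigr).$$

The Knuth–Yao theorem states that $H(\mathbf p)\le\widehat H(\mathbf p)<H(\mathbf p)+2$.

**Proposition 1.** *There is a $2$-accurate rule that loses less than 2 bits on every tree and every input.*

*Proof.* In rounds $i=0,1,\dots$, while some row and some column both have residual mass at least $2^{-i}$, assign $2^{-i}$ to the first such cell. After round $i$, the assigned mass is $\min\{Z_{\mathbf p}(i),Z_{\mathbf q}(i)\}$, which tends to 1. The limit is thus a coupling $\mathbf M$ with $Z_{\mathbf M}\ge\min\{Z_{\mathbf p},Z_{\mathbf q}\}$.

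Let $\mathbf M^*$ be an optimal coupling of all the marginals. Aggregation does not decrease $Z$, so $Z\ge Z_{\mathbf M^*}$ at every leaf, and hence at the root. The entropy at the root is therefore at most $\widehat H(\mathbf M^*)<OPT+2$. The case of two leaves shows that the rule is $2$-accurate. ∎

Two questions remain open. We do not know whether the order $1/\delta$ in Theorem 1 is best possible on deep trees. Nor do we know whether exact merging has unbounded loss when both the shape of the tree and the placement of the marginals may depend on the input.

## Appendix: A numerical example

In units of $s_3=0.05362\ldots$, the first merge in Theorem 1 has the following inputs, rounded to three decimals:

$$\mathbf p^{(0)}=(2,2,2,\ \underbrace{1.587,\dots,1.587}_{4},\ \underbrace{1.260,\dots,1.260}_{5}),$$

$$\mathbf q^{(1)}=(6.350,\ \underbrace{1.260,\dots,1.260}_{5},\ \underbrace{1,\dots,1}_{6}).$$

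An optimal coupling puts the four atoms $1.587$ in the large column, matches the atoms $1.260$, and halves the three atoms $2$. Its entropy exceeds $H(\mathbf p^{(0)})$ by $6s_3\approx0.322$ bits.

The greedy coupling instead keeps the three atoms $2$ whole in the large column. It cuts two atoms $1.587$ as $1+0.587$, and the other two as $1+0.413+0.175$. This adds about $7.07s_3\approx0.379$ bits.

The exact rule thus saves about $0.057$ bits at this merge. By Corollary 1, after $m$ such merges, with $m$ a multiple of 3, it has produced $\mathbf p^{(0)}\otimes\mathbf u_{2^{m/3}}$, of entropy $H(\mathbf p^{(0)})+m/3$. By (3), the same $m+1$ marginals have a coupling of entropy at most $H(\mathbf p^{(0)})+7m/30+2.53$.
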